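\documentclass[10pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ap}{\textup{AP}}
\newcommand{\mtz}{\textup{MTZ}}
\newcommand{\dl}{\textup{DL}}
\newcommand{\dfj}{\textup{DFJ}}
\newcommand{\ones}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{On the branch-and-cut complexity of parametric formulations\\ for the Asymmetric Traveling Salesman Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Miller--Tucker--Zemlin (MTZ), Desrochers--Laporte (DL) and Single-Commodity Flow (SCF) formulations belong to parametric families, which Angulo and Mor\'an compared through their linear relaxations. We compare them by the size of the smallest branch-and-cut proof, where cuts and branchings come from arbitrary split disjunctions on the arc variables. If all parameters of an MTZ or DL formulation on $n$ nodes are at least $1/M$, we show that any subtour elimination constraint follows from $O(Mn^2)$ lift-and-project cuts. Our main result is that the factor $M$ is unavoidable. If the parameters equal $1/M$ inside a suitable set of nodes and are at most $1/4$ on its boundary, then proving the constraint of this one set takes size $\min\{\Omega(M/n^5),2^{\Omega(n^{1/6})}\}$. This occurs even for formulations in which no parameter can be increased, whereas one cut suffices for every SCF formulation. We also show that, in this measure, the classic MTZ formulation is never worse than the Dantzig--Fulkerson--Johnson formulation by more than a polynomial factor, and is exponentially better on some instances.
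\end{abstract}

\section{Introduction}
Consider the complete directed graph with node set $N=\{1,\dots,n\}$ and arc set $A$. Given costs $c\in\RR^A$, the Asymmetric Traveling Salesman Problem (ATSP) asks for a cheapest \emph{tour}, that is, a directed cycle through all nodes. Its standard formulations start from the assignment polytope
\[
P_\ap=\{x\in\RR^A_+ : x(\delta^+(i))=x(\delta^-(i))=1\ \text{for all } i\in N\},
\]
whose integer points are the \emph{cycle covers} of the graph, and differ in how they exclude covers with more than one cycle.

Formulations are usually ranked by projecting their linear relaxations onto the $x$-variables \cite{PS,OAL}. In this ranking the formulation of Miller, Tucker and Zemlin (MTZ) \cite{MTZ} is among the weakest, and that of Dantzig, Fulkerson and Johnson (DFJ) \cite{DFJ} is the benchmark. A solver, however, goes on to add general-purpose cuts and to branch. In this paper we ask how much of that work each formulation requires, and how the answer depends on its parameters.

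\paragraph{Notation:} We write $\delta^+(S)$, $\delta^-(S)$ and $A(S)$ for the arcs leaving, entering and contained in $S\subseteq N$. Let $N_1=N\setminus\{1\}$ and $A_1=A(N_1)$. The directed cycles in $A_1$ form the set $\mathcal C_1$, and $\mathcal S_1=\{S\subseteq N_1:|S|\ge2\}$. For a vector $x$ and an index set $F$, we put $x(F)=\sum_{e\in F}x_e$, and $\ones_F$ is the incidence vector of $F$.

\subsection{Parametric formulations and their closures}
Angulo and Mor\'an \cite{AM} placed the MTZ, Desrochers--Laporte (DL) \cite{DL} and Single-Commodity Flow (SCF) \cite{GG} formulations in families indexed by
\[
D=\{d\in\RR^{A_1}: d>0,\ d(C)\le1\ \text{for all } C\in\mathcal C_1\},\qquad
B=\{b\in\RR^{N_1}: b>0,\ b(N_1)=1\}.
\]
For $d\in D$, the $d$-MTZ and $d$-DL formulations add to $P_\ap$ continuous variables $u\in\RR^{N_1}$ and, respectively, the constraints
\begin{align}
u_i-u_j+x_{ij}&\le 1-d_{ij}\quad\text{for all } ij\in A_1,\label{eq:mtz}\\
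u_i-u_j+x_{ij}+(1-d_{ij}-d_{ji})x_{ji}&\le 1-d_{ij}\quad\text{for all } ij\in A_1.\label{eq:dl}
\end{align}
For $b\in B$, the $b$-SCF formulation adds a flow $0\le f\le x$ with $f(\delta^-(i))-f(\delta^+(i))=b_i$ for $i\in N_1$. When $d=\ones/M$, rescaling $u$ turns \eqref{eq:mtz} into the familiar big-$M$ constraint $u_i-u_j+1\le M(1-x_{ij})$. The \emph{classic} formulations have all parameters equal to $1/(n-1)$. We identify each formulation with its linear relaxation. Several formulations are \emph{imposed together} by sharing $x$ and giving each its own auxiliary variables.

The \emph{closure} of a family is the intersection of the projections of its members onto the $x$-variables. It is proved in \cite{AM} that the SCF closure is
\[
P_\dfj=\{x\in P_\ap: x(\delta^+(S))\ge1\ \text{for all } S\in\mathcal S_1\}.
\]
We call these subtour elimination constraints the \emph{DFJ inequalities}. The same paper shows that the DL closure $\overline P_\dl$ is the subset of $P_\ap$ given by $x_{ij}+x_{ji}\le1$ for $ij\in A_1$ and
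\begin{equation}\label{eq:dlcl}
\sum_{ij\in C}(x_{ij}+x_{ji})-x_{qp}\le|C|-1\quad\text{for all } C\in\mathcal C_1 \text{ with } |C|\ge3,\ pq\in C,
\end{equation}
and that the MTZ closure $\overline P_\mtz$ satisfies $P_\dfj\subseteq\overline P_\dl\subseteq\overline P_\mtz$. It ends by asking how parameters should be selected in computations, and suggests enriching a formulation with further members of its family.

\subsection{Branch-and-cut proofs}
We use the standard model of branch-and-cut as a proof system; see \cite{BCDJ,F+}.

\begin{definition}[Split cuts]
A \emph{split} is a pair of halfspaces $\pi x\le\pi_0$ and $\pi x\ge\pi_0+1$, called its \emph{sides}, with $\pi\in\ZZ^A$ and $\pi_0\in\ZZ$. Let $Q$ be a polyhedron in $x$ and some continuous variables. A \emph{split cut} for $Q$ is an inequality, in all the variables, that is valid for the intersection of $Q$ with each side of some split. It is a \emph{lift-and-project cut} if the sides are $x_e\le0$ and $x_e\ge1$ for an arc $e$.
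\end{definition}

Split cuts \cite{CKS} include the Gomory mixed-integer and mixed-integer rounding cuts. Lift-and-project cuts are studied in \cite{BCC}.

\begin{definition}[Proofs]
A \emph{proof} of $cx\ge\gamma$ from $Q$ is a rooted tree of polyhedra with root $Q$. An inner node either has two children, its intersections with the sides of a split, or one child, obtained by adding a split cut. The inequality $cx\ge\gamma$ must be valid for every leaf; leaves may be empty. The \emph{size} of the proof is its number of nodes.
\end{definition}

Coefficients are unrestricted. A lower bound on proof size therefore applies to every rule for selecting cuts and branchings of this kind.

The superpolynomial lower bounds for general splits that we know of come from two methods. The first counts the constraints that a proof has to use. It goes back to Chv\'atal, Cook and Hartmann \cite{CCH} and gives exponential bounds for the DFJ formulation \cite{CCH,DDM}. Dadush and Tiwari \cite{DT} also apply it to a compact mixed-integer formulation, for trees without cuts. The second method is interpolation \cite{Pud,Dash,GP}, which applies to systems encoding a function that is hard for monotone circuits. In the other direction, Bodur, Dash and G\"unl\"uk \cite{BDG} show that continuous auxiliary variables can make split cuts stronger.

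\subsection{Our results and organization of the paper}
\begin{enumerate}
\item {\bf Recovering the DFJ inequalities.} If $d\ge\ones/M$, each DFJ inequality follows from the $d$-MTZ or $d$-DL formulation by $O(Mn^2)$ lift-and-project cuts. From any $b$-SCF formulation it follows by one split cut (Theorem~\ref{thm:upper}).

\item {\bf The dependence on the parameters is necessary.} There is a set $S$ such that, if $d$ equals $1/M$ inside $S$ and is at most $1/4$ on its boundary, every proof of the DFJ inequality of $S$ from the $d$-MTZ or $d$-DL formulation has size $\min\{\Omega(M/n^5),2^{\Omega(n^{1/6})}\}$ (Theorem~\ref{thm:lower}). Neither adding more formulations of this kind nor adding the whole DL closure helps. This is our main result. For $M$ up to $2^{\Omega(n^{1/6})}$, it shows that the proof size grows linearly with the \emph{value} of the big-$M$, up to factors polynomial in $n$. The instance consists of just two clusters of cities, and the argument uses neither of the two methods above.

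\item {\bf A single formulation can beat all three closures.} On some instances, every member of each family has a proof of optimality of size $O(n)$, while each closure, as a polytope in the $x$-variables, requires size $2^{\Omega(n)}$ (Theorem~\ref{thm:sep}). Conversely, a proof of size $s$ from $P_\dfj$ gives one of size $O(n^5s)$ from the classic MTZ formulation (Corollary~\ref{cor:sim}). Proof size thus ranks these two formulations in the opposite order to their linear relaxations.
\end{enumerate}

Section~\ref{sec:prelim} collects basic facts. Sections~\ref{sec:upper}, \ref{sec:lower} and~\ref{sec:sep} prove the three results in turn, and Section~\ref{sec:final} discusses their limits.

\section{Preliminaries}\label{sec:prelim}

\subsection{Properties of proofs}
\begin{observation}\label{obs:basic}
If $cx\ge\gamma$ has a proof from $Q$, it holds at all points of $Q$ with $x$ integer. A proof remains a proof if constraints are added to $Q$, or if the continuous variables are replaced everywhere by affine functions of new continuous variables.
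\end{observation}

We regard an equation as two inequalities.

\begin{lemma}\label{lem:agg}
Consider a system of linear inequalities in $r$ variables, and let $H$ be a halfspace or all of $\RR^r$. Suppose that an inequality $I$ holds for all solutions in $H$. Then there is a nonnegative combination $J$ of at most $r+1$ inequalities of the system such that every point of $H$ satisfying $J$ satisfies $I$.
\end{lemma}
\begin{proof}
By Farkas' lemma, either $I$ or $0\ge1$ is a nonnegative combination of the system, the inequality of $H$, and $0\ge-1$. Let $J$ be the part coming from the system, and apply Carath\'eodory's theorem for cones in $\RR^{r+1}$.
\end{proof}

Applying the lemma twice at each cut and once at each leaf, with $r+1=|A|+1\le n^2$, gives the following.

\begin{corollary}\label{cor:few}
A proof of size $s$ from $P_\dfj$ is also a proof from a system consisting of $P_\ap$ and at most $2n^2s$ DFJ inequalities.
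\end{corollary}

\begin{lemma}\label{lem:round}
Let $F\subseteq A$ and $\theta>0$. If $x\ge0$ and $x(F)\ge\theta$ are valid for $Q$, then $x(F)\ge1$ follows by one split cut, and also by $|F|$ lift-and-project cuts.
\end{lemma}
\begin{proof}
For the first claim, use the split with sides $x(F)\le0$ and $x(F)\ge1$. For the second, write $F=\{e_1,\dots,e_{|F|}\}$ and consider the inequalities $\sum_{p\le q}x_{e_p}+\theta^{-1}\sum_{p>q}x_{e_p}\ge1$ for $q=0,\dots,|F|$. The one for $q=0$ is valid. The one for $q\ge1$ is trivial when $x_{e_q}\ge1$ and coincides with its predecessor when $x_{e_q}=0$.
\end{proof}

\subsection{A property shared by the three families}
In a $b$-SCF formulation, we define $u_i=-f(\delta^-(i))$ for $i\in N_1$.

\begin{lemma}\label{lem:pot}
Consider a $d$-MTZ, $d$-DL or $b$-SCF formulation whose parameters are all at least $\mu>0$. At each of its points and for each $ij\in A_1$, we have $|u_i-u_j|\le1$, and $x_{ij}=1$ implies $u_j\ge u_i+\mu$.
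\end{lemma}
\begin{proof}
Both claims follow from \eqref{eq:mtz}, which is implied by \eqref{eq:dl} because $d_{ij}+d_{ji}\le1$. For flows, $-1\le u_i\le0$. If $x_{ij}=1$, no other arc leaving $i$ or entering $j$ carries flow, so $u_j=u_i+b_i$.
\end{proof}

\section{Deriving the DFJ inequalities from a single formulation}\label{sec:upper}

The following derivation is a form of bound propagation. If no arc enters $S$, every node of $S$ has its predecessor in $S$. Hence any common lower bound on the variables $u_j$, $j\in S$, can be raised by $1/M$.

\begin{theorem}\label{thm:upper}
Let $S\in\mathcal S_1$. The inequality $x(\delta^+(S))\ge1$ follows, without branching,
\begin{enumerate}
\item from the $d$-MTZ or $d$-DL formulation by $O(Mn^2)$ lift-and-project cuts, if $d\in D$ and $d\ge\ones/M$;
\item from the $b$-SCF formulation by one split cut, for every $b\in B$.
\end{enumerate}
\end{theorem}
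\begin{proof}
Put $z=x(\delta^-(S))$, which equals $x(\delta^+(S))$ on $P_\ap$. In the $b$-SCF formulation, $z\ge f(\delta^-(S))\ge b(S)>0$, so part 2 follows from Lemma~\ref{lem:round}.

For part 1, fix $r\in S$. We derive, for $t=0,1,2,\dots$, the inequalities
\begin{equation}\label{eq:round}
u_j-u_r+1\ge \frac tM(1-z)\quad\text{for all } j\in S.
\end{equation}
For $t=0$ they hold by Lemma~\ref{lem:pot}. Suppose they are valid for $t$. Fix $j\in S$, list $S\setminus\{j\}$ as $i_1,i_2,\dots$, and consider
\begin{equation}\label{eq:step}
u_j-u_r+1\ge\frac tM(1-z)+\frac1M\sum_{p\le q}x_{i_pj},\qquad q=0,\dots,|S|-1.
\end{equation}
For $q=0$ this is \eqref{eq:round}. Let $q\ge1$. If $x_{i_qj}=0$, inequality \eqref{eq:step} coincides with its predecessor. If $x_{i_qj}=1$, the sum equals $1$ and $u_j\ge u_{i_q}+1/M$, so \eqref{eq:step} follows from \eqref{eq:round} for $i_q$. Thus these inequalities are successive lift-and-project cuts. In the last one the sum is at least $1-z$, which gives \eqref{eq:round} for $j$ and $t+1$.

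Each value of $t$ costs fewer than $n^2$ cuts. For $t=\lceil2M\rceil$ and $j=r$, inequality \eqref{eq:round} implies $z\ge1/2$. Lemma~\ref{lem:round} completes the proof.
\end{proof}

\begin{corollary}\label{cor:sim}
If $cx\ge\gamma$ has a proof of size $s$ from $P_\dfj$, then it has a proof of size $O(n^5s)$, with the same number of branchings, from each of the classic MTZ, DL and SCF formulations.
\end{corollary}
\begin{proof}
Derive the DFJ inequalities given by Corollary~\ref{cor:few}, using Theorem~\ref{thm:upper} with $M=n-1$. Then append the given proof.
\end{proof}

\section{A lower bound for $d$-MTZ and $d$-DL formulations}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is a constant $c_0>0$ such that, for all sufficiently large $n$, some $S\in\mathcal S_1$ with $|S|\le n/2$ has the following property. Let $M\ge n-1$, and let $Q$ be obtained by imposing together finitely many $d$-MTZ and $d$-DL formulations whose parameters $d\in D$ satisfy
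\begin{enumerate}
\item $d_{ij}\le1/4$ whenever exactly one of $i,j$ is in $S$;
\item for $ij\in A(S)$, $d_{ij}\le1/M$ in the MTZ formulations and $d_{ij}=1/M$ in the DL formulations.
\end{enumerate}
Then, for any $\gamma>0$, every proof of $x(\delta^+(S))\ge\gamma$ from $Q$ has size at least
\[
\min\left\{c_0M/n^5,\ 2^{c_0n^{1/6}}\right\}.
\]
This remains true if all inequalities of $\overline P_\dl$ are added to $Q$.
\end{theorem}

Note that $x(\delta^+(S))$ is the objective of an instance that satisfies the triangle inequality and has optimal value $1$.

The plan is as follows. A cycle cover that does not leave $S$ admits no feasible $u$. Once we disregard one arc of each cycle in $S$, however, a feasible $u$ exists, and it can be shifted independently on the different cycles. We show that each inequality in a short proof holds at many such points, provided that the disregarded arcs avoid a small set of nodes depending on the inequality. When two inequalities are combined, these sets are merged. The main step, Lemma~\ref{lem:main}, makes the set small again at the price of slightly reducing the allowed shifts.

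Several devices are borrowed. Computing products with commutators is due to Barrington \cite{Bar}. Discarding the extreme inputs of each threshold function is the method used by Tur\'an and Vatan \cite{TV} for the inner product, and Garg et al.\ \cite{GGKS} discard inputs line by line in cutting-plane proofs. Our treatment of branching is the usual recursion on the smaller subtree; compare \cite{F+,GP}.

Throughout this section, $O(\cdot)$ hides absolute constants only.

\subsection{A family of cycle covers}
Let $k$ be the largest integer with $480k^2(8k+1)\le n/2$, so $k=\Theta(n^{1/3})$. Put $w=240k^2$ and $h=8k+1$, and identify a subset $S$ of $N_1$ with
\[
\ZZ_w\times\{1,2\}\times\{0,\dots,h-1\}.
\]
We call the three coordinates of a node its \emph{lane}, \emph{sheet} and \emph{layer}. In all our covers, the nodes of $N\setminus S$ form one fixed \emph{outer cycle}. The arcs inside $S$ are of two types.

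\paragraph{Switches.} For $t=1,\dots,8k$, \emph{step} $t$ joins layer $t-1$ to layer $t$ according to a permutation of $\ZZ_w\times\{1,2\}$. The first $4k$ steps form round~1 and the others round~2. The lanes are grouped into pairs $\{2i,2i+1\}$ in round~1 and $\{2i+1,2i+2\}$ in round~2. Each of these $w$ pairs is a \emph{switch}, and acts on four (lane, sheet) positions. Let $\lambda$ exchange its two lanes on sheet~1 and fix sheet~2, and let $\kappa$ exchange the sheets on both lanes. A \emph{setting} of the switch is a pair $y,z\in\{0,1\}^k$. Under this setting, its $4k$ steps apply
\[
\lambda^{y_1},\kappa^{z_1},\lambda^{y_1},\kappa^{z_1},\ \dots,\ \lambda^{y_k},\kappa^{z_k},\lambda^{y_k},\kappa^{z_k}.
\]
The $t$-th group of four steps composes to the identity unless $y_t=z_t=1$, in which case it exchanges the two lanes on both sheets. So the switch as a whole preserves sheets. It exchanges its lanes, and is called \emph{crossed}, if $\sum_ty_tz_t$ is odd. Otherwise it is \emph{straight}.

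\paragraph{Return arcs.} Divide $\ZZ_w$ into cyclically consecutive intervals $I_1,\dots,I_{120k}$ of length $2k$. Let $\sigma_1$ be a permutation of $\ZZ_w$ preserving each block $I_{2t-1}\cup I_{2t}$, and let $\sigma_2$ be one preserving each block $I_{2t}\cup I_{2t+1}$, with indices modulo $120k$. Put $\tau(i)=\sigma_2(\sigma_1(i))+10k$. On each sheet, a \emph{return arc} joins lane $i$ of layer $h-1$ to lane $\tau(i)$ of layer $0$.

\medskip
A cover is thus specified by an element $\omega$ of $\Omega=\Omega_0\times\Omega_1\times\dots\times\Omega_{2w}$. Here $\Omega_0$ is the set of pairs $(\sigma_1,\sigma_2)$, and each switch contributes two factors $\{0,1\}^k$, one for $y$ and one for $z$. We identify $\omega$ with the incidence vector $x$ of its cover. The arc leaving any given node depends on at most one coordinate of $\omega$. Hence every affine function $g$ of $x$ can be written as
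\begin{equation}\label{eq:sep}
g(x)=\sum_{p=0}^{2w}g_p(\omega_p).
\end{equation}
No $x\in\Omega$ contains two opposite arcs, and all satisfy $x(\delta^+(S))=0$. From now on, the \emph{cycles of $x$} are its cycles inside $S$. Deleting the return arcs cuts them into paths with $h$ nodes, called \emph{strands}.

The \emph{density} of $X_p\subseteq\Omega_p$ is $|X_p|/|\Omega_p|$, and $X_p$ is \emph{large} if its density exceeds $2^{-k/2}$. A \emph{box} is a product $X=\prod_pX_p$, and its density is the least density of a factor.

\begin{lemma}\label{lem:family}
The following statements hold.
\begin{enumerate}
\item Every cycle of every $x\in\Omega$ has more than $12k$ return arcs.
\item If $Y,Z\subseteq\{0,1\}^k$ are large, then $Y\times Z$ contains a straight and a crossed setting.
\item Let $L\subseteq\Omega_0$ be large, and form the undirected graph of all return arcs of elements of $L$. There is $\rho\subseteq S$ with $|\rho|\le4k$ such that, on each sheet, the nodes of layers $0$ and $h-1$ outside $\rho$ lie in one component.
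\end{enumerate}
\end{lemma}
\begin{proof}
1. Each round moves a lane by at most $1$, and each $\sigma_i$ moves it by at most $4k-1$. A strand and the next return arc therefore advance the lane by an amount in $[2k,18k]$. The total advance around a cycle is a positive multiple of $w$, so the cycle has at least $w/(18k)>12k$ return arcs.

2. This is Lindsey's lemma. The matrix with entries $(-1)^{\sum_ty_tz_t}$ has orthogonal rows and spectral norm $2^{k/2}$. Hence a constant submatrix has at most $2^k$ entries, while $|Y||Z|>2^k$.

3. We first show that, for uniformly random $(\sigma_1,\sigma_2)$ and all $P,P'\subseteq\ZZ_w$,
\begin{equation}\label{eq:anti}
\Pr[\tau(P)=P']\le2^{-k}\quad\text{if } k\le|P|\le w-k.
\end{equation}
Let $m_t$ be the number of elements of $P$ in the $t$-th block of $\sigma_1$, and let $m=\sum_t\min\{m_t,4k-m_t\}$. Then $\sigma_1(P)$ is uniform on $\prod_t\binom{4k}{m_t}\ge2^m$ sets. If $m\ge k$, we obtain \eqref{eq:anti} by conditioning on $\sigma_2$.

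If $m<k$, then $P$ differs in fewer than $k$ elements from a union $W$ of blocks of $\sigma_1$, and so does $\sigma_1(P)$. The bounds on $|P|$ give $W\ne\emptyset,\ZZ_w$, so some block of $\sigma_2$ has exactly $2k$ elements in $W$. This block has between $k$ and $3k$ elements in $\sigma_1(P)$. Since $\binom{4k}{k}\ge2^k$, we obtain \eqref{eq:anti} by conditioning on $\sigma_1$.

Now fix a sheet. If a union of components has lanes $P$ in layer $h-1$ and $P'$ in layer $0$, then $\tau(P)=P'$ throughout $L$. By \eqref{eq:anti}, $|P|=|P'|$ is less than $k$ or greater than $w-k$. If every single component had $|P|<k$, some union would have $k\le|P|<2k$, which is impossible. So one component misses fewer than $k$ nodes in each of the two layers. Let $\rho$ consist of the missed nodes on both sheets.
\end{proof}

\subsection{Sound inequalities}
Assume that $M\ge8n$. In every formulation that makes up $Q$, substitute
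\[
u_i=\tfrac12+v_i/M\qquad\text{for } i\in S,
\]
with one common vector $v\in\RR^S$. For $i\in N_1\setminus S$, substitute for $u_i$ the $d$-length of the path on the outer cycle from the successor of node~1 to $i$. These constants lie in $[0,1]$ because $d\in D$. By Observation~\ref{obs:basic}, it suffices to consider proofs in the variables $(x,v)$, of which there are fewer than $n^2$.

A \emph{break set} of $x\in\Omega$ is a set $K$ consisting of one return arc from each cycle of $x$. It \emph{avoids} $\rho\subseteq S$ if none of its arcs has an end in $\rho$. The return arcs of $x$ are node-disjoint, so by Lemma~\ref{lem:family}(1) such a break set exists whenever $|\rho|\le12k$. Deleting $K$ turns the cycles into paths. Let $v^K(x)\in\RR^S$ assign to each node the number of nodes that precede it on its path. Below we also write $C$ for the node set of a cycle $C$.

\begin{definition}[Soundness]
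Let $X$ be a box, $\rho\subseteq S$ and $R\ge0$. An inequality $g(x)+\beta v\ge0$, with $g$ affine, is \emph{$(X,\rho,R)$-sound} if it holds at all points
\begin{equation}\label{eq:test}
\Big(x,\ v^K(x)+\sum_{C\text{ cycle of }x}t_C\ones_C\Big),
\end{equation}
where $x\in X$, $K$ is a break set of $x$ that avoids $\rho$, and $|t_C|\le R$ for all $C$.
\end{definition}

Equivalently, for all such $x$ and $K$,
\begin{equation}\label{eq:sound}
g(x)+\beta v^K(x)\ge R\,\nu(x),\qquad\text{where }\nu(x)=\sum_{C\text{ cycle of }x}|\beta(C)|.
\end{equation}
Soundness is preserved when $X$ shrinks, $\rho$ grows or $R$ decreases.

\begin{lemma}\label{lem:axioms}
Each constraint of $Q$ is $(\Omega,\rho,M/8)$-sound for some $\rho$ with $|\rho|\le2$. Each inequality of $\overline P_\dl$ holds on the box obtained from $\Omega$ by deleting at most one element of one factor.
\end{lemma}
\begin{proof}
The constraints of $P_\ap$ hold on $\Omega$. For a constraint \eqref{eq:mtz} or \eqref{eq:dl} indexed by $ij$, take $\rho=\{i,j\}\cap S$. At a point \eqref{eq:test}, all entries of $v$ have absolute value at most $n+M/8\le M/4$. Hence $u$ takes values in $[1/4,3/4]$ on $S$.

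Suppose that $x$ has an arc between $i$ and $j$. This arc is not in $K$. Along it, $u$ increases by exactly $1/M$ if it lies in $S$, and by exactly its $d$-value otherwise. The constraint then holds, by the second hypothesis of Theorem~\ref{thm:lower} and $d_{ij}+d_{ji}\le1$.

If $x$ has no such arc, the constraint reads $u_i-u_j\le1-d_{ij}$. If $i$ or $j$ is in $S$, then $u_i-u_j\le3/4$ and $d_{ij}\le1/4$. If neither is, then either $u_i\le u_j$, or $u_i-u_j+d_{ij}$ is the $d$-length of a cycle in $\mathcal C_1$. In all cases the constraint holds.

The inequalities $x_{ij}+x_{ji}\le1$ hold on $\Omega$. A point $x\in\Omega$ violates \eqref{eq:dlcl} only if $C$ is a cycle of $x$. Fix a strand of $C$. In round~1, it changes sheet in a $\kappa$-step exactly when the exponent is~$1$. So $C$ determines the vector $z$ of one particular switch, and we delete this value.
\end{proof}

\subsection{Shrinking the set of protected nodes}
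Put $\varepsilon=2^{1-k/2}$ and $\Gamma=c_1n^3$, where $c_1$ is a sufficiently large absolute constant.

\begin{lemma}\label{lem:main}
Let $g(x)+\beta v\ge0$ be $(X,\rho_0,R)$-sound, where $|\rho_0|\le8k$, $R\ge\Gamma$, and $X$ has density $\Delta>\varepsilon$. Then it is $(X',\rho,R-\Gamma)$-sound for some $\rho$ with $|\rho|\le4k$ and some box $X'\subseteq X$ of density at least $\Delta-\varepsilon$.
\end{lemma}
\begin{proof}
Write $g$ as in \eqref{eq:sep}. Let $L_p$ consist of $\lfloor2^{-k/2}|\Omega_p|\rfloor+1$ elements of $X_p$ with the smallest values of $g_p$. Each $L_p$ is large and has density at most $\varepsilon$. Put $X'=\prod_p(X_p\setminus L_p)$, and obtain $\rho$ by applying Lemma~\ref{lem:family}(3) to $L_0$.

Fix $x\in X'$. By Lemma~\ref{lem:family}(2), each switch has an \emph{alternative} setting, with both vectors in the corresponding sets $L_p$, that is crossed if and only if its setting in $x$ is straight. Let $\mathcal Y$ be the set of covers in which each switch has either its setting in $x$ or its alternative, and $\omega_0$ is either that of $x$ or in $L_0$. Then
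\begin{equation}\label{eq:below}
x\in\mathcal Y\subseteq X,\qquad g(x')\le g(x)\quad\text{for all } x'\in\mathcal Y.
\end{equation}
Let $\eta=\max_{x'\in\mathcal Y}\nu(x')$. We claim that
\begin{equation}\label{eq:claim}
|\beta v^{K'}(x')-\beta v^{K''}(x'')|\le\Gamma\eta
\end{equation}
for all $x',x''\in\mathcal Y$ and all break sets $K'$ of $x'$ and $K''$ of $x''$ that avoid $\rho$.

The claim implies the lemma. Choose $x'\in\mathcal Y$ with $\nu(x')=\eta$, and a break set $K'$ of $x'$ that avoids $\rho\cup\rho_0$. For every break set $K$ of $x$ that avoids $\rho$, relations \eqref{eq:below}, \eqref{eq:claim} and \eqref{eq:sound} give
\[
g(x)+\beta v^K(x)\ \ge\ g(x')+\beta v^{K'}(x')-\Gamma\eta\ \ge\ (R-\Gamma)\eta\ \ge\ (R-\Gamma)\nu(x).
\]
It remains to prove \eqref{eq:claim}, which we do in two steps.

\emph{Step 1: an approximate potential.} Fix a sheet, and define a weighted digraph $H$ on its $3w$ nodes in layers $0$, $4k$ and $8k$. Each switch contributes the four arcs from its two entry nodes to its two exit nodes on this sheet. Of the two settings allowed in $\mathcal Y$, the straight one realizes two of these arcs as paths through the switch, and the crossed one realizes the other two. The weight $\operatorname{wt}(ij)$ of an arc is the sum of $\beta$ over the nodes of its path, omitting the first node in round~2. The way lanes are paired makes $H$ weakly connected.

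For each $\tau$ occurring in $\mathcal Y$, let $H_\tau$ be $H$ together with the return arcs of $\tau$ on this sheet, which get weight~$0$. Every arc of $H_\tau$ belongs to a cycle cover of $H_\tau$, so $H_\tau$ is strongly connected. A simple directed cycle of $H_\tau$ uses node-disjoint arcs in each switch, and such arcs belong to a common setting. The cycle therefore represents a cycle $C$ of some cover in $\mathcal Y$, and its weight is $\beta(C)\in[-\eta,\eta]$. Consequently, a closed walk with $O(w)$ arcs has weight $O(w\eta)$.

Fix a root, and let $\psi_\tau(i)$ be the weight of a chosen simple path in $H_\tau$ from the root to $i$. For an arc $ij$, compare the path to $j$ with the path to $i$ followed by $ij$, closing both by the same simple path from $j$ to the root. This gives
\[
\psi_\tau(j)-\psi_\tau(i)=\operatorname{wt}(ij)+O(w\eta)\qquad\text{for every arc $ij$ of } H_\tau.
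\]
Let $\psi$ be any one of the functions $\psi_\tau$. For each $\tau$, the difference $\psi-\psi_\tau$ changes by $O(w\eta)$ along an arc of $H$. As $H$ is weakly connected, this difference is constant up to $O(w^2\eta)$. Hence
\begin{equation}\label{eq:psi}
\psi(j)-\psi(i)=\operatorname{wt}(ij)+O(w^2\eta)\qquad\text{for every arc $ij$ of every } H_\tau.
\end{equation}
Return arcs have weight $0$. By the choice of $\rho$, we may thus add a constant to $\psi$ so that
\begin{equation}\label{eq:giant}
\psi(i)=O(w^3\eta)\qquad\text{for all } i\notin\rho\text{ in layer } 0.
\end{equation}
We define $\psi$ in this way on both sheets.

\emph{Step 2: summation by parts.} Let $x'\in\mathcal Y$, and let $K'$ be a break set of $x'$ that avoids $\rho$. Consider a cycle of $x'$, and list its strands as $T_0,\dots,T_{r-1}$, starting after its arc in $K'$. Let $i_t$ be the first node of $T_t$, and put $i_r=i_0$. These nodes lie on one sheet, and $i_0\notin\rho$. By \eqref{eq:psi}, $\beta(T_t)=\psi(i_{t+1})-\psi(i_t)+O(w^2\eta)$. Using $r\le w$ and then \eqref{eq:giant}, we obtain
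\[
\sum_{t=0}^{r-1}t\,\beta(T_t)=r\psi(i_0)-\sum_{t=0}^{r-1}\psi(i_t)+O(rw^3\eta)=-\sum_{t=0}^{r-1}\psi(i_t)+O(rw^3\eta).
\]
At a node $i\in T_t$, the vector $v^{K'}(x')$ has value $\operatorname{layer}(i)+ht$. Each of the $2w$ nodes of layer $0$ starts exactly one strand. Summing over all cycles therefore yields
\[
\beta v^{K'}(x')=\sum_{i\in S}\beta_i\operatorname{layer}(i)-h\sum_{i\text{ in layer }0}\psi(i)+O(hw^4\eta).
\]
The two sums depend on neither $x'$ nor $K'$, and $hw^4=O(k^9)=O(n^3)$. This proves \eqref{eq:claim}.
\end{proof}

\subsection{Following a path in the proof}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider a proof from $Q$, with the inequalities of $\overline P_\dl$ added, of size
\[
s<\min\{c_0M/n^5,\ 2^{\sqrt k/2}\}.
\]
As $\sqrt k=\Theta(n^{1/6})$, it suffices to reach a contradiction when $c_0$ is small and $n$ is large. Since $s\ge1$, we have $M\ge8n$, and we make the substitution described above.

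We walk from the root to a leaf while maintaining a box $X$ and a number $R$. Initially $X=\Omega$ and $R=M/8$, and both only decrease. Call an inequality \emph{good} if it is $(X,\rho,R)$-sound for some $\rho$ with $|\rho|\le4k$. A good inequality stays good. We keep all cuts and branching inequalities on our path good, using two operations.
\begin{enumerate}
\item[(a)] Any initial constraint can be made good, by Lemma~\ref{lem:axioms}.
\item[(b)] Suppose that an inequality holds at all points with integer $x$ that satisfy two given good inequalities. It is then sound for the union of their sets $\rho$, so Lemma~\ref{lem:main} makes it good.
\end{enumerate}
Each operation lowers the density of $X$ by at most $\varepsilon$ and lowers $R$ by at most $\Gamma$. We check below that these quantities stay large enough for Lemma~\ref{lem:main}.

\emph{Cuts.} Lemma~\ref{lem:agg} gives, for each side of the split, a combination of at most $n^2$ inequalities of the current node. We make it good by adding one term at a time. An integer $x$ lies on one of the two sides, so a final operation (b) makes the cut good. This takes at most $5n^2$ operations.

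\emph{Branchings.} After negating the split if necessary, the subtree of the side $\pi x\le\pi_0$ is no larger than the other one. Write $g(x)=\pi x$ as in \eqref{eq:sep}. Let $L_p$ consist of $\lceil|X_p|/(2s)\rceil$ elements of $X_p$ with the smallest values of $g_p$, and let $\omega^*_p$ maximize $g_p$ on $L_p$.

If $g(\omega^*)\le\pi_0$, we replace $X$ by $\prod_pL_p$ and move to the side $\pi x\le\pi_0$. The density is multiplied by at least $1/(2s)$. This case occurs at most $\log_2s$ times, since it halves the remaining tree.

Otherwise $g(\omega^*)\ge\pi_0+1$. We replace each $X_p$ by $(X_p\setminus L_p)\cup\{\omega_p^*\}$ and move to the other side. The density is multiplied by at least $1-1/(2s)$.

In both cases the new inequality holds on the new box and does not involve $v$, so it is good.

\emph{The leaf.} By Lemma~\ref{lem:agg}, at most $5n^2$ operations make $x(\delta^+(S))\ge\gamma$ good.

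There are at most $5n^2s$ operations in all. For small $c_0$, we therefore always have $R\ge M/8-5n^2s\Gamma\ge\Gamma$. Since $(1-1/(2s))^s\ge1/2$, the density of $X$ is always at least
\[
\tfrac12(2s)^{-\log_2s}-5n^2s\varepsilon\ \ge\ 2^{-k/4-\sqrt k/2-1}-10n^2\,2^{-k/2+\sqrt k/2}.
\]
For large $n$ this exceeds $\varepsilon$, because $n=O(k^3)$. Hence all operations are legitimate, and the final box is nonempty.

Thus $x(\delta^+(S))\ge\gamma$ holds at some point of the form \eqref{eq:test}. This contradicts $x(\delta^+(S))=0$ on $\Omega$.
\end{proof}

\subsection{Formulations whose parameters cannot be increased}
Theorems~\ref{thm:upper} and~\ref{thm:lower} both apply to $d=\ones/M$. They also apply to formulations that cannot be tightened by raising a parameter.

\begin{corollary}\label{cor:tight}
Let $n$, $S$ and $c_0$ be as in Theorem~\ref{thm:lower}, and let $M\ge n-1$. Let $b\in B$ equal $1/M$ on $S$ and be constant on $N_1\setminus S$, and put $d_{ij}=b_i$. Then $d$ is a componentwise maximal element of $D$. For the $d$-MTZ and for the $d$-DL formulation, the least size $s$ of a proof of $x(\delta^+(S))\ge1$ satisfies
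\[
\min\{c_0M/n^5,\ 2^{c_0n^{1/6}}\}\le s\le O(Mn^2).
\]
For the $b$-SCF formulation, one cut suffices.
\end{corollary}
\begin{proof}
The $d$-length of a cycle is the total $b$-weight of its nodes. So $d\in D$, and every arc of $A_1$ lies on a cycle of $d$-length $1$, which gives maximality. Outside $S$ we have $b_i=(1-|S|/M)/(n-1-|S|)$, which lies in $[1/M,1/4]$. Now apply the two theorems.
\end{proof}

For $M=2^n$, these formulations have polynomial encoding length, and the same node weights give proof size at most $2$ for SCF and $2^{\Omega(n^{1/6})}$ for MTZ and DL.

\section{Comparing single formulations with closures}\label{sec:sep}

We now show that Corollary~\ref{cor:sim} has no converse. The lower bound below uses the counting method of \cite{CCH,DT,DDM}, on covers similar to those of Kaibel and Weltge \cite{KW}. The point of the theorem is that the same instances are easy for every member of the three families.

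\begin{theorem}\label{thm:sep}
For every $n=5m$ with $m\ge3$, there are costs $c\in\{0,1\}^A$ with optimal tour cost $1$ such that the following hold.
\begin{enumerate}
\item For all $d\in D$ and $b\in B$, the inequality $cx\ge1$ follows from each of the $d$-MTZ, $d$-DL and $b$-SCF formulations by $3m+1$ split cuts, without branching.
\item Every proof of $cx\ge1$ from $P_\dfj$, $\overline P_\dl$ or $\overline P_\mtz$ has size at least $2^{n/5}/(2n^2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Name the nodes $a_t,a'_t,p_t,q_t,r_t$ for $t\in\ZZ_m$, with $a_0=1$. Give cost $0$ to the arcs of the paths
\[
a_t\to a_{t+1},\qquad a_t\to p_t\to q_t\to r_t\to a_{t+1},\qquad
a'_t\to a'_{t+1},\qquad a'_t\to r_t\to q_t\to p_t\to a'_{t+1},
\]
and cost $1$ to all other arcs. We call the two longer paths \emph{detours}. To obtain a tour of cost $1$, start with $q_0,r_0,a_1$, follow the detours from $a_1$ to $a_0$, continue with $p_0,a'_1,a'_2,\dots,a'_0$, and return to $q_0$. Part~1 will show that this tour is optimal.

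1. We use a standard lifting fact. Let $\varphi$ and $\zeta\ge0$ be bounded affine functions on a polyhedron, with $\varphi\ge0$ wherever $\zeta=0$. Then $\varphi+\Lambda\zeta\ge0$ for all large $\Lambda$, as one checks at the vertices of the image of $(\varphi,\zeta)$.

Let $u$ and $\mu$ be as in Lemma~\ref{lem:pot}. Fix $t$, and write $e=p_tq_t$ and $e'=q_tr_t$. Consider a point of the formulation with $cx=0$ and $x_e,x_{e'}\in\{0,1\}$. The equations of $P_\ap$ leave three cases.
\begin{itemize}
\item If $x_e\ne x_{e'}$, then $x$ equals $1$ on a cycle of length two through $q_t$, contradicting Lemma~\ref{lem:pot}.
\item If $x_e=x_{e'}=1$, then $x$ equals $1$ on the arc $a'_ta'_{t+1}$.
\item If $x_e=x_{e'}=0$, then $x$ equals $1$ on the detour from $a'_t$ to $a'_{t+1}$.
\end{itemize}
Hence $u_{a'_{t+1}}\ge u_{a'_t}+\mu$. By lifting, for large $\Lambda$ the function $\varphi_t=u_{a'_{t+1}}-u_{a'_t}-\mu+\Lambda\,cx$ is nonnegative on the four faces with $x_e,x_{e'}\in\{0,1\}$.

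Lifting again, for large $\Lambda'$ both $\varphi_t+\Lambda'x_e\ge0$ and $\varphi_t+\Lambda'(1-x_e)\ge0$ are lift-and-project cuts for the arc $e'$. After they are added, $\varphi_t\ge0$ is a lift-and-project cut for $e$. Use the same $\Lambda$ for all $t$ and sum, to obtain $cx\ge\mu/\Lambda$. Lemma~\ref{lem:round} gives $cx\ge1$ with one more cut.

2. For $T\subseteq\ZZ_m$, let $x^T$ be the cover with two cycles in which the nodes $a'_t$ take their detours for $t\in T$ and the nodes $a_t$ take theirs for $t\notin T$. Then $cx^T=0$. The only DFJ inequality violated by $x^T$ is that of the node set of its cycle through $a'_0$, and these $2^m$ sets are distinct. By Observation~\ref{obs:basic} and Corollary~\ref{cor:few}, a proof of size $s$ from $P_\dfj$ must satisfy $2n^2s\ge2^m$. The other two closures contain $P_\dfj$, so a proof from either of them is also a proof from $P_\dfj$.
\end{proof}

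\section{Final remarks}\label{sec:final}
Our results give a criterion for choosing parameters that differs from domination of relaxations. Among the maximal parameters of Corollary~\ref{cor:tight}, the cost of a single DFJ inequality ranges from $O(n^3)$ to $2^{\Omega(n^{1/6})}$ according to the smallest entry of $d$. The classic choice maximizes this entry over $D$. For flow formulations, the same inequality costs at most one cut whatever the parameters.

The upper bounds show that short proofs exist. They do not show that the separation routines of a solver will find them. The lower bound does not cover branching on the variables $u$, nor DL formulations whose parameters vary inside $S$. It is also trivial unless $M$ exceeds a multiple of $n^5$. In particular, we leave open whether the classic SCF formulation can be exponentially better than the classic MTZ formulation. It would also be interesting to extend the method to the big-$M$ constraints of scheduling and of routing with time windows, where $M$ comes from the data and can be large.

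\end{document}
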